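# Lyapunov Density Models Revisited: Short Proofs and a Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov density model (LDM) certifies that a controller can keep a system where its training data are dense. The theory of Kang et al. (2022) rests on two statements: an invariance theorem for exact LDMs, and an error bound for learned ones. How little is needed to prove them? The invariance theorem takes one line, using the original idea. The error bound is false as stated, even for a stable linear system with uniform data. We prove it with its constant replaced by the smallest one for which the key step of the original argument is valid. The proof is one recursion and one integration, with no policies and no case analysis. For discrete data without discounting, measuring error on the scale of probabilities removes the constant altogether.

## 1. Introduction

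A learned controller is trustworthy only near its training data, and a familiar action today can lead to an unfamiliar state tomorrow. Kang et al. (2022) address this with the LDM, a function that dominates the negative log density and can be kept from increasing along the dynamics. Two of their statements can be regarded as the main theorem. Their Theorem 5.3 says that the sublevel sets of an LDM are invariant and in-distribution. Their Proposition 8.2, which they call their main result, bounds the error of an LDM learned by regression.

Can these statements be proved more simply, and at full strength? We treat both.

- **Invariance.** We prove Theorem 5.3 in full, in one line. The original proof is already elementary, and ours shortens it without adding an idea.
- **The error bound.** Proposition 8.2 has no proof as stated, because it is false (Example 6.1). We prove the same inequality with a different constant (Theorem 6.3), by an argument simpler than the earlier ones we know. Whenever the key estimate of the original proof holds, our theorem gives Proposition 8.2 verbatim (Proposition 6.4).
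- **Bounds without a coverage constant.** An LDM already confines the system to points where regression errors are heavily weighted. For discrete data, this gives an undiscounted error bound and a closed-loop guarantee with no change of measure (Theorems 7.1 and 7.2).

No proof relies on a result from the works cited.

## 2. Related works

Invariant sets and their computation by backward recursion are classical (Bertsekas, 1972). Heim et al. (2019) work with such sets in the joint state-action space, and Akametalu et al. (2024) study a discounted reachability backup of the kind used here. More recently, Han et al. (2026) adapt LDMs to test-time safety, and Wang and Zhang (2026) recover viable sets from offline data under uniform estimation error. Our concern is error measured on average over the data.

The closest work to Section 6 is the analysis of approximate value iteration under concentrability. Munos (2007) unrolls two one-sided recursions along greedy policies; see Haußmann et al. (2026, Lemma 21) for a recent use. Chen and Jiang (2019, Lemma 14) merge two greedy policies into one, and Kang et al. use the same device. We take the unrolling scheme and the notion of concentrability from this literature. Our simplification is to keep the classical sup-norm contraction argument (Blackwell, 1965) in pointwise form and then integrate over level sets, so that no policy is ever chosen.

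The closest work to Section 7 is Liu et al. (2020). They avoid concentrability by discarding pairs whose estimated density is below a threshold $b$, at the price of a factor $1/b$. We use the same principle, that average error controls pointwise error where the data are dense, but the LDM objective needs no added filter. Removing cycles from a path is a standard device from shortest-path theory. We are not aware of an earlier statement of Example 6.1 or of the theorems of Section 7.

## 3. Problem Formulation

The system is $s_{t+1}=f(s_t,a_t)$, with a nonempty action set $\mathcal A$. Let $\mathcal X=\mathcal S\times\mathcal A$. For $x,y\in\mathcal X$, write $x\to y$ if $y=(f(x),a')$ for some action $a'$. A *path* is a sequence $x_0\to x_1\to\cdots$, and $x\to_t y$ means that some path leads from $x$ to $y$ in exactly $t$ steps.

The data have a density or mass function $P$, and $P(B)$ denotes the probability of a set $B$. We use the norms
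$$\|g\|_P=\mathbb E_{x\sim P}|g(x)|,\qquad \|g\|_\infty=\sup_x|g(x)|.$$
Wherever we integrate, the sets and functions involved are assumed measurable. This is automatic when $\mathcal X$ is countable.

## 4. Background on LDMs

The definitions in this section are those of Kang et al. We write infima and suprema so that nothing needs to be attained.

**Definition 4.1 (Invariance).** A set $B\subseteq\mathcal X$ is *state-action control-invariant* if every point of $B$ starts an infinite path contained in $B$.

**Definition 4.2 (LDM).** A continuous function $G:\mathcal X\to\mathbb R$ is an *LDM* if

1. every $x$ has a successor $y$ with $G(y)\le G(x)$, and
2. $G\ge-\log P$.

To learn an LDM, one fixes an estimate $E:\mathcal X\to\mathbb R$ of $-\log P$ and a discount $\gamma\in(0,1]$. The backup operator and its target are
$$\mathcal TG(x)=\max\Big\{E(x),\ \gamma\inf_{x\to y}G(y)\Big\},\qquad G^\star(x_0)=\inf_{x_0\to x_1\to\cdots}\ \sup_{t\ge0}\gamma^tE(x_t).$$
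The map $u\mapsto\max\{E(x),\gamma u\}$ is continuous and nondecreasing, so it commutes with infima. Splitting off the first step of a path therefore gives $\mathcal TG^\star=G^\star$ and, by induction,
$$\mathcal T^tG(x_0)=\inf_{x_0\to\cdots\to x_t}\max\big\{E(x_0),\dots,\gamma^{t-1}E(x_{t-1}),\ \gamma^tG(x_t)\big\}.\tag{1}$$

Learning starts from $\hat G_0=E$. Each $\hat G_k$ is a least-squares fit to $\mathcal T\hat G_{k-1}$ on a dataset, within a fixed class of real-valued functions. The fitting error over $K$ rounds is
$$\epsilon_{\rm ls}=\max_{1\le k\le K}\|\hat G_k-\mathcal T\hat G_{k-1}\|_P.$$

## 5. Invariance of Sublevel Sets

The following is Theorem 5.3 of Kang et al. It is proved in Appendix A.

**Theorem 5.1.** *If $G$ is an LDM and $c>0$, then $\{G\le-\log c\}$ is state-action control-invariant and contained in $\{P\ge c\}$.*

One choice of successors serves every level $c$, and continuity plays no role. Theorem 7.2 quantifies what is lost when the first LDM condition holds only approximately.

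## 6. Error Bound for Learned LDMs

We address two questions in turn: (1) Why does the published bound fail? (2) What is the right constant, and how quickly can the bound then be proved?

### 6.1 Failure of the Recoverability Bound

Kang et al. define the *recoverability* $R$ as the supremum of $P(y)/P(x)$ over all $t\ge0$ and all $x\to_ty$ with $P(x)>0$. For $\gamma<1$, their Proposition 8.2 asserts that
$$\|\hat G_K-G^\star\|_P\le\frac{R\,\epsilon_{\rm ls}}{1-\gamma}+\gamma^K\|E-G^\star\|_\infty.\tag{2}$$

**Example 6.1.** Fix an integer $n\ge10$. Let $\mathcal S=[0,n)$, $\mathcal A=[0,1]$, $f(s,a)=s/n$ and $\gamma=\tfrac12$. Let $P$ be uniform and $E=-\log P$. Then $R=1$ and $G^\star=E$. There are a dataset and a class of two functions for which least squares gives, at every even $K\ge2$,
$$\|\hat G_K-G^\star\|_P=\log n,\qquad\epsilon_{\rm ls}=\frac{3\log n}{n}.$$
The right side of (2) is $6(\log n)/n$, so (2) fails. The same holds for the finite system with $\mathcal S=\{0,\dots,n-1\}$, one action and $f\equiv0$.

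Appendix B gives the construction. The ratio of the error to $\epsilon_{\rm ls}$ is $n/3$, so no finite function of $R$ and $\gamma$ can replace $R/(1-\gamma)$.

The original proof (Kang et al., Appendix C.1) changes variables from the start $x_0$ of a path to its end $x_t$, and this step has two problems. It needs $P(x_0)\le R\,P(x_t)$, the reverse of what $R$ provides. It also counts each endpoint once, although many paths may merge there. The example isolates the second problem, so inverting the ratio in $R$ does not repair (2).

### 6.2 The Corrected Bound

The remedy is to compare a set with the total mass that can reach it.

**Definition 6.2 (Concentrability).** Let $\mathrm{Pre}_t(B)=\{x:\ x\to_ty\text{ for some }y\in B\}$. Let $C_t$ be the least constant with
$$P(\mathrm{Pre}_t(B))\le C_t\,P(B)\quad\text{for all }B,$$
and put $C_t=\infty$ if there is none. Set $C=\sup_{t\ge0}C_t$.

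This is the usual concentrability coefficient, written in terms of sets for deterministic dynamics. The main result is proved in Appendix B.

**Theorem 6.3.** *Let $\gamma<1$ and $C<\infty$. For any real-valued functions $\hat G_0=E,\hat G_1,\dots,\hat G_K$,*
$$\|\hat G_K-G^\star\|_P\le\frac{C\,\epsilon_{\rm ls}}{1-\gamma}+\gamma^K\|E-G^\star\|_\infty.$$

The next statement shows that the change of constant gives up nothing that the original argument could deliver.

**Proposition 6.4.** *Let $t\ge1$ and $M<\infty$. The estimate*
$$\|\mathcal T^tG-\mathcal T^tH\|_P\le M\gamma^t\|G-H\|_P\tag{3}$$
*holds for all $G,H$ if and only if $M\ge C_t$.*

The original proof rests on (3) with $M=R$ for every $t$. On any system where this is true, $C\le R$, since also $C_0=1\le R$. Theorem 6.3 then gives (2) exactly as stated.

**Remark 6.5 (Size of $C$).** On a finite space with $P>0$, we have $C\le1/\min P$. The finite form of Example 6.1 has $C=n$, so linear dependence on $C$ is necessary. On the other hand, $C$ can be far smaller than $R$. With states $1,\dots,n$, one action, $f(s)=\min\{s+1,n\}$ and $P(s)\propto2^s$, we have $C<2$ and $R=2^{n-1}$.

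**Remark 6.6 (Continuous actions).** If nonempty sets of actions can have arbitrarily small probability, then $C_1=\infty$, because $\mathrm{Pre}_1(\mathcal S\times\mathcal A')=\mathcal X$ for every nonempty $\mathcal A'$. By Proposition 6.4, the backup is then not Lipschitz in $\|\cdot\|_P$ at all. The pointwise bound (5) in Appendix B still holds.

## 7. Guarantees without Concentrability

In this section $\mathcal X$ is countable, $P$ is a mass function, and $\gamma=1$. We assume
$$e^{-E}\le\kappa P.$$
The density-model assumption of Kang et al., $|E+\log P|\le\epsilon_p$, gives this with $\kappa=e^{\epsilon_p}$. Proofs are in Appendix C.

### 7.1 Error on the Probability Scale

The number $e^{-G(x)}$ is the probability level that $G$ promises to maintain from $x$. If $G\ge E$, it is at most $\kappa P(x)$, and $P(x)$ is the weight that the fitting error gives to $x$. This is why no change of measure is needed.

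We can ensure $\hat G_k\ge E$ by replacing each fit, as it is produced, with its maximum with $E$. This never moves the fit away from its target, which is itself at least $E$. Kang et al. apply the same clipping to their last iterate.

**Theorem 7.1.** *If $\hat G_0=E$ and $\hat G_k\ge E$ for all $k\le K$, then*
$$\big\|e^{-\hat G_K}-e^{-G^\star}\big\|_\infty\le\kappa\Big(K\epsilon_{\rm ls}+\frac1{K+1}\Big).$$

If every fit has error at most $\epsilon\in(0,1]$, stopping at $K=\lfloor\epsilon^{-1/2}\rfloor$ gives uniform error at most $2\kappa\sqrt\epsilon$. This holds whatever the dynamics and the size of $\mathcal X$. It is informative for probability thresholds above that error.

### 7.2 Control with an Approximate LDM

The controller of Kang et al. picks an action that satisfies the LDM constraint, and uses a backup policy if it finds none. We model a deterministic backup by a map $\sigma$ with $x\to\sigma(x)$ for all $x$.

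**Theorem 7.2.** *Let $G\ge E$ be real-valued, let $c>0$, and put*
$$\eta=\mathbb E_{x\sim P}\big[\big(G(\sigma(x))-G(x)\big)_+\big].$$
*Consider a path with $G(x_0)\le-\log c$ on which, for each $t\ge1$, either $G(x_t)\le-\log c$ or $x_t=\sigma(x_{t-1})$. Then*
$$P(x_t)\ge c/\kappa-\eta\quad\text{for all }t\ge0.$$

The loss $\eta$ is paid once, however long the controller runs. The bound does not depend on how $G$ was trained or on the dynamics model used for planning. For an exact LDM we can take $E=-\log P$, $\kappa=1$ and a map $\sigma$ with $\eta=0$, which recovers the level $c$ of Theorem 5.1.

## 8. Discussion and Future Work

The invariance theorem for LDMs is correct and immediate. The error bound needs a constant that accounts for merging trajectories, and with that constant it has a short proof. Proposition 8.5 and Corollary 8.6 of Kang et al. are derived from (2). We do not establish them as stated, and Theorem 7.2 is a substitute only for discrete data. A natural next step is to find regularity conditions under which Section 7 extends to continuous densities.

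## A. Appendix to Section 5

**Proof of Theorem 5.1.** Choose for each $x$ a successor $\sigma(x)$ with $G(\sigma(x))\le G(x)$. If $G(x)\le-\log c$, then both claims are contained in
$$-\log P(\sigma^t(x))\le G(\sigma^t(x))\le G(x)\le-\log c\qquad(t\ge0).\qquad\blacksquare$$

## B. Appendix to Section 6

### B.1 Construction for Example 6.1

Put $L=\log n$. Since $P\equiv1/n$, we have $R=1$ and $E=G^\star\equiv L$. Let the dataset contain one sample with its state in each interval $[i,i+1)$, for $0\le i<n$. Let the function class consist of
$$U=L+3L\cdot\mathbf 1[s<1],\qquad V\equiv2L.$$
Every next state lies in $[0,1)$, so
$$\mathcal TE=E,\qquad\mathcal TU=V,\qquad\mathcal TV=E.$$

Against the target $E$, the squared loss of $U$ is $9L^2$ and that of $V$ is $nL^2$. As $n\ge10$, least squares selects $U$, with error $\|U-E\|_P=3L/n$. Against the target $V$, it selects $V$, with error zero. The iterates are therefore $E,U,V,U,V,\dots$, and $\|V-G^\star\|_P=L$. The computation for the finite system is identical. $\blacksquare$

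### B.2 Proof of Theorem 6.3

We may assume $\|E-G^\star\|_\infty<\infty$, so that $G^\star$ is real-valued. Changing all entries of an infimum or a maximum by at most $\delta$ changes its value by at most $\delta$. Hence
$$|\mathcal TG-\mathcal TH|(x)\le\gamma\sup_{x\to y}|G-H|(y).\tag{4}$$

Put $\Delta_k=|\hat G_k-G^\star|$ and $e_k=|\hat G_k-\mathcal T\hat G_{k-1}|$. Since $\mathcal TG^\star=G^\star$, (4) gives $\Delta_k(x)\le e_k(x)+\gamma\sup_{x\to y}\Delta_{k-1}(y)$. Unrolling,
$$\Delta_K(x)\le\sum_{t=0}^{K-1}\gamma^t\sup_{x\to_ty}e_{K-t}(y)+\gamma^K\|E-G^\star\|_\infty.\tag{5}$$

For $g\ge0$, the function $x\mapsto\sup_{x\to_ty}g(y)$ exceeds $\lambda$ exactly on $\mathrm{Pre}_t(\{g>\lambda\})$. Therefore
$$\mathbb E_{x\sim P}\sup_{x\to_ty}g(y)=\int_0^\infty P\big(\mathrm{Pre}_t(\{g>\lambda\})\big)\,d\lambda\le C_t\int_0^\infty P(g>\lambda)\,d\lambda=C_t\|g\|_P.\tag{6}$$
Take expectations in (5), apply (6), and sum the geometric series. $\blacksquare$

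### B.3 Proof of Proposition 6.4

If $M\ge C_t$, iterate (4) $t$ times and apply (6) to $g=|G-H|$. This gives (3).

Conversely, assume (3) and fix a set $B$. Take $H_N\equiv N$ and $G_N=N-\mathbf 1_B$. For each $x$, fix a $t$-step path from $x$, chosen to end in $B$ if $x\in\mathrm{Pre}_t(B)$. When $N$ is large, the last entry in (1) is the largest along this path, and no other path has a smaller last entry. So for all sufficiently large $N$, depending on $x$,
$$\mathcal T^tH_N(x)=\gamma^tN,\qquad\mathcal T^tG_N(x)=\gamma^t\big(N-\mathbf 1_{\mathrm{Pre}_t(B)}(x)\big).$$
Since $\|G_N-H_N\|_P=P(B)$, Fatou's lemma and (3) give $P(\mathrm{Pre}_t(B))\le M\,P(B)$. Thus $C_t\le M$. $\blacksquare$

## C. Appendix to Section 7

### C.1 Proof of Theorem 7.1

Write $d(G,H)=\|e^{-G}-e^{-H}\|_\infty$. Since
$$e^{-\mathcal TG(x)}=\min\Big\{e^{-E(x)},\ \sup_{x\to y}e^{-G(y)}\Big\},$$
we have $d(\mathcal TG,\mathcal TH)\le d(G,H)$. If $G,H\ge E$, the mean value theorem gives
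$$|e^{-G(x)}-e^{-H(x)}|\le e^{-E(x)}|G-H|(x)\le\kappa P(x)|G-H|(x)\le\kappa\|G-H\|_P.$$
So $d(\hat G_k,\mathcal T\hat G_{k-1})\le\kappa\epsilon_{\rm ls}$ for each $k$. By the triangle inequality and induction,
$$d(\hat G_K,\mathcal T^KE)\le\kappa K\epsilon_{\rm ls}.$$

Define the *score* of a path as the infimum of $e^{-E}$ along it. By (1), $e^{-\mathcal T^KE(x)}$ is the supremum of the scores of $K$-step paths from $x$. Likewise, $e^{-G^\star(x)}$ is the supremum of the scores of infinite paths from $x$.

A $K$-step path that repeats a point can be made to cycle forever among its own points, so its score is at most $e^{-G^\star(x)}$. A $K$-step path with no repetition contains a point of mass at most $1/(K+1)$, so its score is at most $\kappa/(K+1)$. Hence
$$e^{-G^\star}\le e^{-\mathcal T^KE}\le\max\Big\{e^{-G^\star},\ \frac{\kappa}{K+1}\Big\}.$$
This gives $d(\mathcal T^KE,G^\star)\le\kappa/(K+1)$. Add the two bounds. $\blacksquare$

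### C.2 Proof of Theorem 7.2

Put $q=e^{-G}/\kappa$, so that $q\le P$. Since $1-e^{-u}\le u_+$ for all real $u$,
$$q(x)-q(\sigma(x))\le P(x)\big(G(\sigma(x))-G(x)\big)_+.\tag{7}$$
The right side is nonnegative and sums to $\eta$ over $\mathcal X$.

Fix $t$, and let $z$ be the last of $x_0,\dots,x_t$ that satisfies $G\le-\log c$. Then $x_t=\sigma^m(z)$ for some $m\ge0$. Take the least such $m$. The points $z,\sigma(z),\dots,\sigma^{m-1}(z)$ are distinct, since a repetition would allow a smaller $m$. Summing (7) over them gives
$$P(x_t)\ge q(x_t)\ge q(z)-\eta\ge c/\kappa-\eta.\qquad\blacksquare$$
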